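\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{statement}{Statement}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\Ed}{\mathcal E}
\newcommand{\Pa}{\mathcal P}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\f}{{\bf f}}
\newcommand{\g}{{\bf g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\gap}{gap}

\title{On Locality of Partial Optimality by Roof Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we show that partial optimality by roof duality (QPBO and its multi-label extension) is local on two-dimensional graphs. We take an arbitrary energy with bounded terms on an image grid or on a planar graph of bounded degree, and add arbitrarily weak Gaussian noise to its unary terms. Submodularity is not assumed. We prove an error bound whose constants do not depend on the size of the problem: every solution of the relaxation with nearly optimal energy per vertex is close to the optimal solution on nearly all vertices. It follows that autarkies computed independently in windows of constant size reproduce the global roof-dual autarky on all but an $\varepsilon$ fraction of the vertices. In the case of two labels this covers every strong LP-autarky. Earlier locality results under weak noise either rely on submodularity or control only averages of the labels. The bound fails without noise and in three dimensions. We also obtain a guarantee on the number of variables fixed by auxiliary submodular problems, valid on every graph.
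\end{abstract}

\noindent{\bf Keywords:} energy minimization, partial optimality, persistency, autarky, roof duality, LP-relaxation, smoothed analysis, correlation decay.

\section{Introduction}

\subsection{Energy Minimization}
Let $(\V,\Ed)$ be a graph with $n$ vertices. We are interested in minimizing
\begin{equation}
\f(x)=\sum_{s\in\V}f_s(x_s)+\sum_{st\in\Ed}f_{st}(x_s,x_t)
\end{equation}
over labelings $x\in\{0,\dots,K\}^\V$. The LP relaxation minimizes $\ip f\mu$ over the {\em local polytope} $\Lambda$. A point $\mu\in\Lambda$ gives a distribution of labels for each vertex and each edge, with consistent marginals.

\subsection{Partial Optimality}
A pair $x^{\min}\le x^{\max}$ is a {\em strong autarky} if the map $x\mapsto(x\vee x^{\min})\wedge x^{\max}$ strictly decreases the energy of every labeling that it changes. All minimizers then lie between $x^{\min}$ and $x^{\max}$, and a vertex with $x_s^{\min}=x_s^{\max}$ is {\em fixed}. The pair is a {\em strong LP-autarky} if the induced map on $\Lambda$ has the same property. Shekhovtsov and Hlav\'a\v c~\cite{SH} introduced this notion. They showed that the auxiliary submodular problems of Kovtun~\cite{Kovtun} produce LP-autarkies, and that for two labels these methods are dominated by roof duality~\cite{HHS}.

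Later work finds the largest partial assignment within various classes of maps~\cite{Swoboda,Sh14,SSS}, and~\cite{Sh14} applies the computation in small windows of a large image. These results compare methods with each other. They do not tell how much is lost by using windows, or how many variables get fixed. Guarantees for inference on subproblems are known if the subproblem is assumed to be stable~\cite{LSV}, or if random unary terms are strong relative to the interactions~\cite{GGW}. We address both questions under noise that may be arbitrarily weak.

\subsection{Roof Duality}
We use the multi-label form of roof duality~\cite{MQPBO}. Each vertex $s$ is replaced by $K$ {\em bits} $p=(s,i)$, $1\le i\le K$, where $u_p=1$ if $x_s\ge i$ and $u_p=-1$ otherwise. A set of vertices is identified with the set of its bits. Up to a constant, the energy equals
\begin{equation}\label{F}
F(u)=\sum_{e=pq}|a_e|\,|\nabla_eu|-\ip hu,\qquad \nabla_eu=u_p-\sgn(a_e)\,u_q .
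\end{equation}
For $p=(s,i)$ and $q=(t,j)$ with $st\in\Ed$, the coefficient is
\[
a_{pq}=\tfrac14\big(f_{st}(i-1,j)+f_{st}(i,j-1)-f_{st}(i,j)-f_{st}(i-1,j-1)\big),
\]
and $a_{pq}=0$ for other pairs. Pairs with $a_e\ne0$ are called {\em interactions}, and $h$ is called the {\em field}. The energy is submodular iff all $a_e\ge0$. A pair $e$ of consecutive bits of one vertex is an {\em order link}, for which we put $\nabla_eu=u_{s,i}-u_{s,i+1}$. A {\em link} is an interaction or an order link.

A vector $u$ with components in $[-1,1]$ is {\em admissible} if $\nabla_eu\ge0$ on all order links. Roof duality minimizes $F$ over admissible vectors. An admissible vector $z$ with components in $\{-1,0,1\}$ is a {\em partial labeling}, and its zero bits are {\em unassigned}. It defines a pair $(x^{\min},x^{\max})$ by setting the unassigned bits to $-1$ and to $1$, respectively. We write $u[z]$ for the vector $u$ overwritten by the nonzero components of $z$. We say that $u$ {\em extends} $z$ if $u[z]=u$.

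For an admissible $u$ and $0<t<1$, let $u^t_p=\sgn(u_p)$ if $|u_p|>t$, and $u^t_p=0$ otherwise. This rounding is odd and monotone. Therefore $u^t$ is a partial labeling and
\begin{equation}\label{round}
u=\int_0^1u^t\,dt,\qquad F(u)=\int_0^1F(u^t)\,dt .
\end{equation}
In particular, the minimum of $F$ is attained at a partial labeling.

\subsection{Graphs and Noise}
\begin{definition}
A {\em $c$-dissection} of the graph splits $\V$ recursively down to single vertices. Each set $S$ is split into two parts of size at least $|S|/3$, with at most $c\sqrt{|S|}$ edges between them.
\end{definition}
A rectangular grid with edges of bounded length has such a dissection, obtained by halving the longer side. A planar graph of bounded degree has one by the separator theorem~\cite{LT}.

Let $\Pa_r$ be the partition of $\V$ into the maximal sets of the dissection that have at most $r$ vertices. We call these sets {\em windows}. The partitions are nested, and for $n>r$ each window has more than $r/3$ vertices. Charging $c/\sqrt{|S|}$ to every vertex of a split set $S$ gives
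\begin{equation}\label{cut}
\#\{\mbox{edges cut by }\Pa_r\}\le\frac{cn}{\sqrt r}\sum_{j\ge0}(2/3)^{j/2}\le\frac{6cn}{\sqrt r}.
\end{equation}

Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(A1)] The graph has degree at most $\Delta$ and has a $c$-dissection.
\item[(A2)] Before the noise is added, all $f_s$ and $f_{st}$ take values in $[-1,1]$. They are otherwise arbitrary.
\item[(A3)] Independent $N(0,\sigma^2)$ noise, $\sigma>0$, is added to each value $f_s(i)$.
\end{itemize}
A {\em constant} may depend on $K,\Delta,c,\sigma$ and on explicitly named parameters, but not on the graph or the energy.

Under these assumptions $|a_e|\le1$, and each bit has at most $J=\Delta K$ interactions. The field is $h=b+\xi$, where $|b_p|\le1+\Delta$ and $\xi$ is a centered Gaussian vector, independent between vertices. At one vertex the covariance of $\xi$ is $\sigma^2/4$ times the tridiagonal matrix with entries $-1,2,-1$. Its eigenvalues are at least $\sigma_0^2$, where $\sigma_0=\sigma/(K+1)$. Hence for every $\tau\le\sigma_0$ we can write
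\begin{equation}\label{split}
\xi=\xi'+\zeta,
\end{equation}
where $\xi'$ and $\zeta$ are independent and $\zeta$ has independent $N(0,\tau^2)$ components.

The minimizers considered below are unique almost surely, and we ignore the exceptional null sets. The minimizer $u^*$ of $F$ is the {\em roof dual}. The {\em excess} of $u$ is $\ex(u)=F(u)-F(u^*)$.

\subsection{Main Result}
\begin{theorem}\label{main}
For every $\varepsilon>0$ there is a constant $C$ such that
\begin{equation}
\E\sup_{u\ \rm admissible}\Big(\|u-u^*\|_1-C\ex(u)\Big)\le\varepsilon n .
\end{equation}
\end{theorem}
The supremum is inside the expectation, so $u$ may be the output of any algorithm applied to the noisy instance. Taking for $u$ the result of independent computations in windows, we will see that windows of constant size lose at most $\varepsilon n$ vertices (Corollary~\ref{local}).

The proof has three parts. The argument of Aizenman and Wehr settles the regions where the energy is submodular up to reversal of label orders (Section~\ref{secAW}). In the remaining regions, a local change of the field shows that a nearly optimal vector can assign many additional bits only by having $\nabla_eu\neq0$ on many links between unassigned bits (Statement~\ref{poincare}). Finally, we bound the total variation on these links by the excess plus a linear function of $u$ with local coefficients. To such a function the argument of Aizenman and Wehr applies without any monotonicity (Statement~\ref{bend}).

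\section{Autarkies from Windows}
In this section, we recall how roof duality in a window gives an autarky for the whole problem. Qualitatively this is known~\cite{HHS,MQPBO,Sh14}. We include a proof because we need a quantitative form.

For $A\subset\V$, let $z^A$ minimize $F$ over admissible vectors that vanish outside $A$. By~\eqref{round} it is a partial labeling. Let $\gap(A)$ be the difference between the two smallest values of $F$ on partial labelings that vanish outside $A$. The energy difference of two distinct partial labelings is Gaussian with variance at least $\sigma_0^2$. A union bound gives
\begin{equation}\label{gap}
\Prob(\gap(A)\le\gamma)\le 9^{K|A|}\gamma/\sigma_0 .
\end{equation}

\begin{statement}\label{autarky}
Let $z=z^A$, and let $u$ be admissible with $u[z]\ne u$. Then $F(u[z])<F(u)$. If $u$ is a partial labeling, then $F(u)-F(u[z])\ge\gap(A)$. The pair defined by $z$ is a strong LP-autarky.
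\end{statement}
\begin{proof}
Let $S$ be the set of bits assigned by $z$. Let $u'=(u+z)/2$ on $S$ and $u'=0$ elsewhere. Both $u'$ and $u[z]$ are admissible. We check term by term that
\begin{equation}\label{half}
F(u)-F(u[z])\ge2\big(F(u')-F(z)\big).
\end{equation}
The field contributes equally to both sides. Interactions outside $S$ contribute zero. Interactions inside $S$ satisfy the inequality by convexity. For $e=pq$ with $p\in S$ and $q\notin S$, we have $|\nabla_eu|\ge z_p\nabla_eu$ and $|\nabla_eu[z]|=z_p\nabla_eu[z]$. So $e$ contributes at least $|a_e|(z_pu_p-1)$ to the left side, which is exactly its contribution to the right side.

Since $u'\ne z$ and $u'$ vanishes outside $A$, the right side of~\eqref{half} is positive. If $u$ is a partial labeling, then by~\eqref{round} $F(u')$ is the mean energy of two partial labelings that vanish outside $A$, and at least one of them differs from $z$. This gives the bound $\gap(A)$.

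Let now $\mu\in\Lambda$, let $u$ be its vector of bit means, and let $\mu'$ be the image of $\mu$ under the map defined by $z$. An interaction outside $S$ costs the same in $\mu$ and $\mu'$. Any other interaction costs at least $|a_e||\nabla_eu|$ in $\mu$ and exactly $|a_e||\nabla_eu[z]|$ in $\mu'$. Thus $\ip f{\mu-\mu'}\ge F(u)-F(u[z])$. If $\mu'\ne\mu$, then $u[z]\neq u$ and this difference is positive.
\end{proof}

It follows that $z^B$ extends $z^A$ whenever $A\subset B$. Put $z^r=\sum_{A\in\Pa_r}z^A$. It defines a strong LP-autarky, being a composition of such maps. For $r\le R$, the vector $z^R$ extends $z^r$, and $u^*$ extends both. The expected number $D_r$ of unassigned bits of $z^r$ is therefore non-increasing in $r$.

The vector $z^r$ minimizes the function $F^r$, which is obtained from $F$ by replacing $|\nabla_eu|$ with $|u_p|+|u_q|$ in every interaction cut by $\Pa_r$. By~\eqref{cut},
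\begin{equation}\label{Fr}
0\le F^r-F\le12cK^2n/\sqrt r .
\end{equation}

\section{Approach by Aizenman and Wehr}\label{secAW}
In this section, we review the argument of~\cite{AW} in the form that we need. It compares the cost of the boundary of a region with the fluctuation of the noise inside the region. In two dimensions they have the same order.

For the ferromagnetic Ising model with a random field, the argument shows that the influence of boundary labels on a distant vertex vanishes. The rate of decay and its length scale were studied in~\cite{Chatterjee,AP,DX,AHP,DW}. All these results use monotonicity in the boundary labels, which is a consequence of submodularity. For general systems on $\mathbb Z^2$, Dario, Harel and Peled~\cite{DHP} proved that averages of the labels are insensitive to the boundary. The corresponding claim for the labels themselves is their Conjecture~2.1.

\subsection{Stability of Means}
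The following statement is a variant of~\cite[Corollary~2.2]{DHP} for graphs with a dissection, and its proof follows the ideas of~\cite{AW,Chatterjee}. The {\em oscillation} of a function is its maximum minus its minimum.

\begin{statement}\label{means}
Let each vertex take values in a finite subset of $[-1,1]^K$. Let $\g$ be a sum of unary terms and of pairwise terms on $\Ed$. Let $\g'-\g$ be a sum of unary and pairwise terms whose oscillations add up to $W$. Let $\zeta$ have independent $N(0,\tau^2)$ components. Let $u$ and $u'$ minimize $\g-\ip\zeta\cdot$ and $\g'-\ip\zeta\cdot$, and put $d=u-u'$.
\begin{itemize}
\item[(a)] On every graph, $\|\E d\|_1\le W\sqrt{Kn}/\tau$.
\item[(b)] Assume (A1), and let each pairwise term of $\g$ have oscillation at most $2K^2$. For every $\varepsilon>0$ there is a constant $C=C(\varepsilon,\tau)$ with $\|\E d\|_1\le\varepsilon n+CW$.
\end{itemize}
\end{statement}
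\begin{proof}
Let $\Psi(\zeta)=\min(\g'-\ip\zeta\cdot)-\min(\g-\ip\zeta\cdot)$. It is Lipschitz, has oscillation at most $W$, and has gradient $d$ almost everywhere. Choose signs $\chi_p=\pm1$ with $\chi_p\E d_p=|\E d_p|$. Gaussian integration by parts gives
\[
\|\E d\|_1=\tau^{-2}\,\E\big[(\Psi-\inf\Psi)\ip\chi\zeta\big]\le W\sqrt{Kn}/\tau ,
\]
which is (a).

For (b), fix $T\ge1$ and an integer $k$. If $n\le12^k$, the claim follows from (a), so let $n>12^k$. For $B\subset\V$, let $\omega_B$ be the total oscillation of the terms of $\g$ on edges leaving $B$. Let $W_B$ be the total oscillation of the terms of $\g'-\g$ that touch $B$. If all these terms are dropped, the two energies have the same part on $B$, and this part is decoupled from the rest. The difference of their minima then does not depend on $\zeta_B$. Hence $\Psi$, as a function of $\zeta_B$ alone, has oscillation at most $2\omega_B+W_B$.

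Let $Z_B=\sum_{p\in B}\chi_p\zeta_p/(\tau\sqrt{K|B|})$, which is a standard Gaussian variable. We integrate the derivative of $\Psi$ along $Z_B\in[-T,T]$ and average over the orthogonal components of $\zeta$. This gives
\begin{equation}\label{line}
\int_{-T}^T\sum_{p\in B}\chi_p\,\E[d_p\mid Z_B=t]\,dt\le\frac{\sqrt{K|B|}}\tau\,(2\omega_B+W_B).
\end{equation}
Put $\psi_{p,B}=\E[d_p\mid Z_B]-\E d_p$, and let $\|\cdot\|$ be the $L^2$ norm. The density of $Z_B$ on $[-T,T]$ is at least $e^{-T^2/2}/\sqrt{2\pi}$. By the Cauchy--Schwarz inequality, \eqref{line} implies
\begin{equation}\label{block}
\sum_{p\in B}|\E d_p|\le\frac{\sqrt{K|B|}\,(2\omega_B+W_B)}{2T\tau}+2e^{T^2/4}\sum_{p\in B}\|\psi_{p,B}\| .
\end{equation}

Fix a bit $p$. For $j=1,\dots,k$, let $B_j\in\Pa_{12^j}$ contain $p$, and put $\psi_j=\psi_{p,B_j}$. For $i<j$, the correlation of $Z_{B_i}$ and $Z_{B_j}$ is $\sqrt{|B_i|/|B_j|}\le2^{i-j}$. Expansion in Hermite polynomials gives $|\E\psi_i\psi_j|\le2^{-|i-j|}\|\psi_i\|\|\psi_j\|$. So $\Sigma=\sum_j\|\psi_j\|^2$ satisfies
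\[
\Sigma=\E\Big[d_p\sum_j\psi_j\Big]\le2\Big\|\sum_j\psi_j\Big\|\le2\sqrt{3\Sigma},
\]
that is, $\Sigma\le12$.

We sum~\eqref{block} over $B\in\Pa_{12^j}$, use~\eqref{cut} and $\sum_BW_B\le2W$, and average over $j$. The result is
\[
\|\E d\|_1\le\frac{\sqrt K\,(24cK^2n+12^{k/2}W)}{T\tau}+2e^{T^2/4}Kn\sqrt{12/k}.
\]
It remains to choose $T$ large and then $k$ large.
\end{proof}

\subsection{Implications for Auxiliary Submodular Problems}
For submodular problems, equality of means implies equality of labels, because the minimizers are ordered. We use this with auxiliary problems of the kind constructed in~\cite{Kovtun,SH}.

Let $S\subset\V$. Let $G$ consist of the field term on $S$ and of some interactions inside $S$ with positive coefficients. For a vector $\beta\ge0$, let $u^+$ and $u^-$ minimize $G(u)-\ip\beta u$ and $G(u)+\ip\beta u$ over admissible vectors on $S$. Rounding at a uniform threshold in $(-1,1)$ shows that $u^\pm$ have components $\pm1$. Each of them is found by one minimum cut~\cite{Ishikawa}.

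\begin{statement}\label{bracket}
Let $\ell$ satisfy $|\ell(u)-\ell(v)|\le\sum_p\beta_p|u_p-v_p|$. Each of the maps $u\mapsto u\wedge u^+$ and $u\mapsto u\vee u^-$ strictly decreases $G+\ell$ on every admissible vector that it changes. For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ such that
\begin{equation}\label{width}
\E\|u^+-u^-\|_1\le\min\big\{4\|\beta\|_1\sqrt{Kn}/\sigma_0,\ \ \varepsilon n+C\|\beta\|_1\big\}.
\end{equation}
The first bound requires only (A3).
\end{statement}
\begin{proof}
Suppose $u\wedge u^+\ne u$. By submodularity of $G$ and unique optimality of $u^+$,
\[
G(u\wedge u^+)-G(u)\le G(u^+)-G(u\vee u^+)<-\ip\beta{u-u\wedge u^+}\le\ell(u)-\ell(u\wedge u^+).
\]
The second map is symmetric. Taking $\ell=0$, we see that the minimizer of $G$ lies between $u^-$ and $u^+$, so $u^-\le u^+$.

Take $\tau=\sigma_0$ in~\eqref{split} and condition on $\xi'$. Apply Statement~\ref{means} with $W=4\|\beta\|_1$, giving no terms to the vertices outside $S$. Since $u^+-u^-\ge0$, the norm of its mean equals the mean of its norm.
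\end{proof}

Let $W^-=\sum_{a_e<0}|a_e|$, which measures how far the energy is from being submodular.

\begin{theorem}\label{count}
Two auxiliary submodular problems give a strong autarky that leaves unfixed, in expectation,
\begin{itemize}
\item[(a)] at most $4(K+1)^{3/2}\,W^-\sqrt n/\sigma$ vertices, for any graph and any energy under (A3);
\item[(b)] at most $\varepsilon n+C(\varepsilon)W^-$ vertices, for every $\varepsilon>0$, under (A1)--(A3).
\end{itemize}
The same bounds hold for the roof dual.
\end{theorem}
\begin{proof}
Let $S=\V$, let $G$ contain all positive interactions, and let $\ell$ be the sum of the negative ones. Let $\beta_p$ be the sum of $|a_e|$ over the negative interactions at $p$, so that $\|\beta\|_1=2W^-$. By Statement~\ref{bracket}, $(u^-,u^+)$ defines a strong autarky and $u^-\le u^*\le u^+$. At most $\frac12\|u^+-u^-\|_1$ vertices are unfixed, and~\eqref{width} applies.
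\end{proof}

\section{Frustrated Energies}
In this section we prove Theorem~\ref{main}. The difficulty is that two nearly optimal vectors need not be ordered. Their difference can have signs that depend on distant noise, so that its mean is zero while its norm is large. Statement~\ref{means} alone does not exclude this.

\subsection{Clusters}
Fix $\rho\ge1$ and $0<\delta\le1$. An interaction is {\em strong} if $|a_e|\ge\delta$ and it is not cut by $\Pa_\rho$.

\begin{definition}
A {\em cluster} is a connected component of the graph on the bits formed by strong interactions and order links. It is {\em balanced} if there is a vector with components $\pm1$ on it that has $\nabla_e=0$ on all these links. Otherwise it is {\em frustrated}. A cluster is {\em open} in a partial labeling if all its bits are unassigned.
\end{definition}
Clusters do not depend on the noise. A cluster consists of at most $\rho$ whole vertices. In a balanced cluster, all strong interactions become positive after the order of labels is reversed at the vertices with sign $-1$.

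\begin{statement}\label{balanced}
For every $\varepsilon>0$ there are constants $\rho,\delta$ such that, for all $r\ge\rho$, the expected number of unassigned bits of $z^r$ in balanced clusters is at most $\varepsilon n$.
\end{statement}
\begin{proof}
Let $S$ be the union of the balanced clusters. Reverse label orders so that the strong interactions in $S$ are positive, and let $G$ consist of them and of the field on $S$. Fix the bits outside $S$ at their values in $z^r$, and let $\ell$ be the rest of $F^r$. Then $z^r$ restricted to $S$ minimizes $G+\ell$.

The function $\ell$ satisfies the condition of Statement~\ref{bracket}, with $\beta_p$ equal to the sum of $|a_e|$ over the interactions at $p$ that are not strong. Hence $u^-\le z^r\le u^+$ on $S$, and $z^r_p=0$ implies $u^+_p-u_p^-=2$. By~\eqref{cut}, $\|\beta\|_1\le K^2(12c/\sqrt\rho+\Delta\delta)n$. The claim follows from~\eqref{width} when $\rho$ is large and $\delta$ is small.
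\end{proof}

\subsection{Opening a Cluster}
We show that a cluster with one unassigned bit can be opened by a local change of the field, without changing any other bit of $z^r$. The loss in probability does not depend on $r$.

\begin{statement}\label{open}
For all $\rho,\delta$ and $\eta>0$ there is a constant $C_1$ with the following property. Let $r\ge\rho$, let $Q$ be a cluster, and let $\Z$ be a set of partial labelings, each having an unassigned bit in $Q$. Let $\Z^Q$ be obtained from $\Z$ by setting all bits of $Q$ to zero. Then
\[
\Prob(z^r\in\Z)\le\eta+C_1\Prob(z^r\in\Z^Q).
\]
\end{statement}
\begin{proof}
Let $A\in\Pa_r$ contain $Q$. We change the field only in $A$, so the other windows are not affected. By LP duality, a partial labeling $z$ that vanishes outside $A$ is optimal for this window iff there are multipliers $\varphi_e$ on the links touching $A$ such that:
\begin{itemize}
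\item[(i)] on an interaction, $|\varphi_e|\le|a_e|$, and $\varphi_e=|a_e|\sgn\nabla_ez$ if $\nabla_ez\ne0$;
\item[(ii)] on an order link, $\varphi_e\le0$, and $\varphi_e=0$ if $\nabla_ez\ne0$;
\item[(iii)] for $p\in A$, the residual $(h-\nabla^{\sf T}\varphi)_p$ is zero if $z_p=0$, and its product with $z_p$ is non-negative otherwise.
\end{itemize}

Let $N$ be the set of bits of the vertices of $A$ that lie in $Q$ or are adjacent to it. Then $|N|\le K\rho(\Delta+1)$. Choose a constant $T$ with $\Prob(\max_{p\in N}|h_p|>T)\le\eta$. Fix the field outside $N$. Fix also one of the at most $3^{|N|}$ patterns of $z^A$ on $N$ that have a zero in $Q$. Let $\mathcal H\subset[-T,T]^N$ be the set of fields that give this pattern and $z^r\in\Z$.

Let $Q_1$ be the set of assigned bits of $Q$. The cluster is connected and has an unassigned bit. So we can give each bit of $Q_1$ a parent link, which is a strong interaction or an order link of $Q$, such that the parent links lead from every bit of $Q_1$ to $Q\setminus Q_1$.

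Take $h\in\mathcal H$ and $z=z^A$ with multipliers $\varphi$, and let $z'$ be $z$ with $Q$ set to zero. For $t\in[-\delta,0]^{Q_1}$ we define $\varphi'$ as follows. On the parent link of $p$ it equals $t_p$. On any other link touching $Q_1$ it equals $|a_e|\sgn\nabla_ez'$ for an interaction and $0$ for an order link. Elsewhere $\varphi'=\varphi$. Then $\varphi'$ satisfies (i) and (ii) for $z'$. Define a new field on $N$ by
\begin{equation}\label{newfield}
h'_p=\begin{cases}
(\nabla^{\sf T}\varphi')_p,&p\in Q_1,\\
h_p+(\nabla^{\sf T}(\varphi'-\varphi))_p,&z_p=0,\\
h_p+2Jz_p,&z_p\ne0,\ p\notin Q.
\end{cases}
\end{equation}
Condition (iii) holds for $z',\varphi',h'$. In the first two cases the residual is zero. In the third case only interactions at $p$ have changed their multipliers, by at most $2J$ in total. So $z'$ is optimal for $h'$, and $z^r\in\Z^Q$ for the new field.

In the second case of~\eqref{newfield}, a link whose multiplier has changed joins $p$ to $Q_1$. It has $\nabla_ez\ne0$, so $\varphi_e$ is determined by the pattern. Thus~\eqref{newfield} is a fixed affine map $(h_{N\setminus Q_1},t)\mapsto h'$. Its determinant is $\pm1$, because the map $t\mapsto h'_{Q_1}$ is triangular with diagonal entries $\pm1$, and $h_{N\setminus Q_1}$ is only translated.

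Let $\mathcal H_0$ be the projection of $\mathcal H$ to the coordinates $N\setminus Q_1$. These sets are semialgebraic and hence measurable. The volume of $\mathcal H$ is at most $(2T)^{|Q_1|}{\rm vol}(\mathcal H_0)$. The image of $\mathcal H_0\times[-\delta,0]^{Q_1}$ has volume $\delta^{|Q_1|}{\rm vol}(\mathcal H_0)$ and lies in a box of constant size. The vector $h_N$ is independent of the field outside $N$. Its density is bounded above by a constant, and on this box it is bounded below by a positive constant. So the probability of $\mathcal H$ is at most a constant times the probability of the image. We integrate over the field outside $N$ and sum over the patterns.
\end{proof}

\subsection{Properties of Unassigned Bits}
Let $z=z^r$ and let $U$ be its set of unassigned bits. For a partial labeling $v$ that extends $z$, define
\begin{equation}
\Theta(v)=\sum_{\substack{\text{interactions}\\ e\subset U}}|a_e||\nabla_ev|+\sum_{\substack{\text{order links}\\ e\subset U}}\nabla_ev .
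\end{equation}
The next statement shows that $v$ cannot assign many new bits while keeping $\Theta(v)$ small. The combination of a local modification with a counting argument is borrowed from percolation theory~\cite{BK,LS}.

\begin{statement}\label{poincare}
For every $\varepsilon>0$ there are constants $r_0,C_0$ such that for every $r\ge r_0$ there is a random variable $Y$ with $\E Y\le5\varepsilon n$ and
\[
\|v-z\|_1\le Y+C_0\Theta(v)
\]
for all partial labelings $v$ that extend $z=z^r$.
\end{statement}
\begin{proof}
Take $\rho,\delta$ from Statement~\ref{balanced}. We will choose an integer $m$, then $\delta'\le\delta$, and then $r_0\ge\rho$. Let $H(z)$ be the graph on $U$ formed by the order links and the interactions with $|a_e|\ge\delta'$. We distinguish three types of bits $p\in U$.
\begin{itemize}
\item[(1)] The bit $p$ lies in a balanced cluster.
\item[(2)] The bit $p$ lies in a frustrated cluster, its component in $H(z)$ has at least $m$ bits, and no open frustrated cluster has a bit within distance $2m$ of $p$ in $H(z)$.
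\item[(3)] The component of $p$ in $H(z)$ has fewer than $m$ bits and carries a vector $\chi$ with components $\pm1$ such that $\nabla_e\chi=0$ on all its links.
\end{itemize}
Let $Y$ be the number of bits that have at least one of these types.

Let $p\in U$ have none of the types, and let $v_p\ne0$. We claim that some link of $H(z)$ with $\nabla_ev\ne0$ has an end within distance $2m+K\rho$ of $p$. Suppose not. Then $v=\pm1$ on the ball of this radius. If the component of $p$ has fewer than $m$ bits, then $v$ shows that $p$ has type (3). Otherwise, since $p$ has neither type (1) nor type (2), the ball contains an open frustrated cluster. But then $v$ shows that this cluster is balanced. This proves the claim.

Each link with $\nabla_ev\ne0$ contributes at least $\delta'$ to $\Theta(v)$, and degrees are at most $J+2$. So the required inequality holds with $C_0=2(J+3)^{2m+K\rho}/\delta'$. It remains to bound $\E Y$. Type (1) contributes at most $\varepsilon n$ by Statement~\ref{balanced}.

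{\em Type (2).} For a frustrated cluster $Q$, let $\Z_Q$ be the set of partial labelings in which $Q$ has a bit of type (2). The {\em cell} of an open frustrated cluster is the set of bits at finite distance from it in $H$ that are strictly closer to it than to any other open frustrated cluster.

Let $z\in\Z_Q$, let $p\in Q$ be a bit of type (2), and let $z'$ be $z$ with $Q$ set to zero. We show that the cell of $Q$ in $H(z')$ has at least $m$ bits. There are at least $m$ bits $q$ at distance less than $m$ from $p$ in $H(z)$. Suppose that in $H(z')$ such a bit $q$ is at least as close to another open frustrated cluster $Q'$ as to $Q$. A shortest path from $q$ to $Q'$ then has length less than $m$ and avoids $Q$. So it is a path in $H(z)$. As $Q'$ is also open in $z$, this contradicts the definition of type (2).

Cells are disjoint, so at most $Kn/m$ clusters have a cell with $m$ or more bits. Hence $\sum_Q\Prob(z^r\in\Z_Q^Q)\le Kn/m$. Apply Statement~\ref{open} with $\eta=\varepsilon/(K\rho)$. The expected number of bits of type (2) is at most
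\[
K\rho\sum_Q\Prob(z^r\in\Z_Q)\le\varepsilon n+C_1K^2\rho\,n/m .
\]
The constant $C_1$ does not depend on $m$, $\delta'$ or $r$. We choose $m$ so that the bound is at most $2\varepsilon n$.

{\em Type (3).} Let $X$ be the component of $p$. Suppose first that no vertex with a bit in $X$ is incident to an edge cut by $\Pa_r$. Then $X$ and its neighbors lie in one window. Extend $\chi$ by zero. Both $z+\chi$ and $z-\chi$ are admissible, since an order link leaving $X$ ends in an assigned bit. The window optimum is no worse than either of them. Every interaction inside $U$ with $\nabla_e\chi\ne0$ has $|a_e|<\delta'$, so we obtain
\begin{equation}\label{tie}
\Big|\sum_{q\in X}\chi_q\Big(h_q+\sum_{q'}a_{qq'}z_{q'}\Big)\Big|\le Jm\delta' .
\end{equation}
For a given $p$, the number of choices of $X$, of $\chi$, and of $z$ on the neighbors of $X$ is bounded by a constant depending on $m$. For each choice, \eqref{tie} has probability at most $Jm\delta'/\sigma_0$. We choose $\delta'$ so that such bits contribute at most $\varepsilon n$. By~\eqref{cut}, there are at most $12cKmn/\sqrt r$ remaining bits of type (3). This is at most $\varepsilon n$ when $r_0$ is large.
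\end{proof}

We now bound $\Theta$. Let $M$ be a constant with $\E(|h_p|+J+1)^2\le M^2$ for all $p$.

\begin{statement}\label{bend}
For every $r$ and $\eta>0$ there are constants $R\ge r$ and $C_2$, depending on $r$ and $\eta$, and a random variable $Y'$ such that
\[
\E Y'\le\eta n+M\sqrt{Kn(D_r-D_R)},\qquad \Theta(v)\le Y'+C_2\ex(v)
\]
for all partial labelings $v$ that extend $z=z^r$.
\end{statement}
\begin{proof}
An interaction between $p\in U$ and $q\notin U$ costs $|a_{pq}|-a_{pq}z_qv_p$ in $v$. Therefore
\begin{equation}\label{identity}
F(v)-F(z)=\Theta(v)-\ip wv ,
\end{equation}
where $w_p=0$ outside $U$, and for $p=(s,i)\in U$
\[
w_p=h_p+\sum_qa_{pq}z_q+{\bf 1}\{(s,i+1)\in U\}-{\bf 1}\{(s,i-1)\in U\}.
\]
We have $\E w_p^2\le M^2$. Since $F(z)\ge F(u^*)$, identity~\eqref{identity} gives $\Theta(v)\le\ex(v)+\ip wv$.

The coefficients $w$ depend on the noise, so we first separate them from a small part of it. Take $\tau<\sigma_0$ in~\eqref{split}. Let $z'$ and $w'$ be defined in the same way as $z$ and $w$, but for the field $b+\xi'$. By Jensen's inequality, $\E(w'_p)^2\le M^2$.

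We have $z'=z$ on a window $A$ whenever $\gap(A)>2\|\zeta_A\|_1$. By~\eqref{gap} with $\gamma=\sqrt\tau$ and Markov's inequality, this fails with probability at most
\[
\pi=(9^{Kr}/\sigma_0+2Kr)\sqrt\tau .
\]
If $z'=z$ on the vertex of $p$ and on its neighbors, then $|w_p-w'_p|\le|\zeta_p|$. Thus $\E|w_p-w_p'|\le\tau+2M\sqrt{(\Delta+1)\pi}$. We fix $\tau$ so that $\E\|w-w'\|_1\le\eta n/4$.

For $\lambda>0$, let $\hat u$ minimize $F-\lambda\ip{w'}\cdot$ over partial labelings. Then
\[
F(v)-\lambda\ip{w'}v\ge F(\hat u)-\lambda\ip{w'}{\hat u}\ge F(u^*)-\lambda\ip{w'}{\hat u},
\]
so $\ip{w'}v\le\ip{w'}{\hat u}+\ex(v)/\lambda$. Hence the required inequality holds with $C_2=1+1/\lambda$ and
\begin{equation}
Y'=2\|w-w'\|_1+\ip{w'}{\hat u-z^R}+\ip w{z^R}.
\end{equation}

The first term has mean at most $\eta n/2$. The last term involves only bits that are unassigned in $z^r$ and assigned in $z^R$. By the Cauchy--Schwarz inequality, its mean is at most $M\sqrt{Kn(D_r-D_R)}$.

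For the middle term, condition on $\xi'$, which makes $w'$ deterministic. The vectors $\hat u$ and $z^R$ minimize $F-\lambda\ip{w'}\cdot$ and $F^R$. By~\eqref{Fr}, these energies differ by terms of total oscillation at most $2\lambda\|w'\|_1+12cK^2n/\sqrt R$. Put $\bar d=\E[\hat u-z^R\mid\xi']$. For any $\varepsilon'>0$, Statement~\ref{means}(b) gives
\[
\E\|\bar d\|_1\le\varepsilon'n+C(\varepsilon',\tau)\big(2\lambda MK+12cK^2/\sqrt R\big)n .
\]
As $|\bar d_p|\le2$, the mean of the middle term is $\E\ip{w'}{\bar d}\le M\sqrt{2Kn\,\E\|\bar d\|_1}$. It is at most $\eta n/2$ if we choose $\varepsilon'$ small, and then $\lambda$ small and $R$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}
Take $r_0$ and $C_0$ from Statement~\ref{poincare}. Let $r_{i+1}$ be the constant $R$ that Statement~\ref{bend} gives for $r=r_i$ and $\eta=\varepsilon/C_0$. Choose $k$ with $C_0MK/\sqrt k\le\varepsilon$.

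The numbers $D_{r_i}$ are non-increasing and lie in $[0,Kn]$. So $D_{r_i}-D_{r_{i+1}}\le Kn/k$ for some $i<k$. This index depends on the instance but not on the noise. Put $r=r_i$ and $z=z^r$. Statements~\ref{poincare} and~\ref{bend} give, for all partial labelings $v$ that extend $z$,
\begin{equation}\label{ext}
\|v-z\|_1\le Y_1+C_0C_2\ex(v),\qquad\E Y_1\le7\varepsilon n ,
\end{equation}
where $Y_1=Y+C_0Y'$.

Let $u$ be any partial labeling, and put $v=u[z]$. We overwrite $u$ one window at a time. By Statement~\ref{autarky}, each window $A$ in which $u$ changes lowers the energy by at least $\gap(A)$. So $\ex(v)\le\ex(u)$, and for every $\gamma>0$
\[
\|u-v\|_1\le Y_2+\frac{2Kr}\gamma\ex(u),\qquad Y_2=2K\sum_{A\in\Pa_r:\ \gap(A)\le\gamma}|A| .
\]
By~\eqref{gap}, we can choose $\gamma$, depending on $r$ and $\varepsilon$, so that $\E Y_2\le\varepsilon n$. Applying~\eqref{ext} to $v$ and to $u^*$, we obtain
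\[
\|u-u^*\|_1\le2Y_1+Y_2+(C_0C_2+2Kr/\gamma)\ex(u).
\]
By~\eqref{round} and convexity of the norm, the same inequality holds for all admissible $u$. Let $C$ be the largest value of the coefficient of $\ex(u)$ over $i<k$. Since $\E(2Y_1+Y_2)\le15\varepsilon n$, the theorem follows after rescaling $\varepsilon$.\qed

\subsection{Implications for Partial Optimality}
\begin{corollary}\label{local}
For every $\varepsilon>0$ there is a constant $L$ such that the strong LP-autarky $z^L$ differs from the roof dual on at most $\varepsilon n$ vertices in expectation.
\end{corollary}
\begin{proof}
We have $F(z^L)\le F^L(z^L)\le F^L(u^*)$, so $\ex(z^L)\le12cK^2n/\sqrt L$ by~\eqref{Fr}. Apply Theorem~\ref{main} with $\varepsilon/2$ and take $L$ large.
\end{proof}
Given the windows, $z^L$ is computed in $O(n)$ arithmetic operations, with no communication between windows. It is a valid autarky for every value of the noise. Only its size depends on the probabilistic assumption.

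\begin{corollary}\label{lp}
Let every pairwise term be submodular or supermodular, which always holds for two labels. Let $L$ be as in Corollary~\ref{local}. The expected number of vertices that are fixed by some strong LP-autarky, under any ordering of labels, but are not fixed by $z^L$ is at most $\varepsilon n$. Moreover, Theorem~\ref{main} holds for the bit means $u$ of all $\mu\in\Lambda$, with $\ex(u)$ replaced by $\ip f\mu-\min_{\nu\in\Lambda}\ip f\nu$.
\end{corollary}
\begin{proof}
Up to the constant omitted in~\eqref{F}, $\ip f\mu\ge F(u)$. Each admissible $u$ defines distributions of labels at the vertices. Couple them monotonically on submodular edges and antitonically on supermodular edges. This attains $|\nabla_eu|$ for all interactions at once. So the two relaxations have the same optimal value, which gives the second claim. It also shows that an optimal $\mu$ has bit means $u^*$. A strong LP-autarky leaves an optimal $\mu$ unchanged. Hence each vertex that it fixes is fixed by $u^*$, and Corollary~\ref{local} applies.
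\end{proof}
By~\cite{SH}, this includes the vertices fixed by the methods of Kovtun.

Theorem~\ref{main} also bounds the effect of changing the instance. If a function of oscillation at most $\theta n$ is added to $F$, the new minimizer has excess at most $\theta n$. Its expected distance from $u^*$ is therefore at most $(\varepsilon+C\theta)n$, even if the change is chosen after seeing the noise. On an $N\times N$ grid, arbitrary boundary conditions have $\theta=O(1/N)$. So the expected fraction of bits on which two boundary conditions can make the minimizers differ tends to zero. This is a version, in mean and at zero temperature, of the averaged uniqueness property in~\cite[Conjecture~2.1]{DHP}, for the roof-dual relaxation of an arbitrary frustrated energy.

Neither the noise nor the restriction on the graph can be dropped. Without noise, take two labels on a grid, with all $a_e=1$ and $h_p=1/n$. The zero vector has excess $1$ and is at distance $n$ from $u^*$.

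On the three-dimensional grid, take two labels, all $a_e=1$, $b=0$ and a small $\sigma$. Imbrie~\cite{Imbrie} proved that there is $m_0>0$ with the following property: in every cube, the minimizers with boundary labels $+1$ and $-1$ disagree at the center with probability at least $m_0$. When they disagree, Statement~\ref{autarky} shows that no window inside the cube assigns the center. So interior windows of any fixed size leave at least a fraction $m_0$ of their vertices unassigned in expectation. On the other hand, $u^*$ assigns all vertices, because the energy is submodular.

\section{Conclusion}
We have shown that on two-dimensional graphs, weak noise in the unary terms makes the roof dual of any energy essentially unique, and hence local. Where roof duality coincides with the LP relaxation, windows of constant size fix almost every variable that any strong LP-autarky can fix. When the non-submodular part of the energy is small, Theorem~\ref{count} shows that these are almost all variables.

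Several questions remain. The constant in Theorem~\ref{main} comes from iterating a rapidly growing function, so the proof gives no practical window size. Some growth is unavoidable: already for the Ising ferromagnet the relevant length is $\exp(\Theta(\sigma^{-4/3}))$~\cite{DW}. We do not know whether $L$ can be taken polynomial in $1/\varepsilon$ for a fixed $\sigma$. For general multi-label terms, such as the Potts model, the LP relaxation is tighter than~\eqref{F}. Our result does not cover its optimal solutions or all of its LP-autarkies, and extending the proof to them would need an analogue of Statement~\ref{open}.

\begin{thebibliography}{99}\small
\bibitem{AHP} M.~Aizenman, M.~Harel, and R.~Peled. Exponential decay of correlations in the 2D random field Ising model. {\em J. Stat. Phys.}, 180, 2020.
\bibitem{AP} M.~Aizenman and R.~Peled. A power-law upper bound on the correlations in the 2D random field Ising model. arXiv:1808.08351.
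\bibitem{AW} M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. {\em Comm. Math. Phys.}, 130, 1990.
\bibitem{BK} R.~M. Burton and M.~Keane. Density and uniqueness in percolation. {\em Comm. Math. Phys.}, 121, 1989.
\bibitem{Chatterjee} S.~Chatterjee. On the decay of correlations in the random field Ising model. arXiv:1709.04151.
\bibitem{DHP} P.~Dario, M.~Harel, and R.~Peled. Quantitative disorder effects in low-dimensional spin systems. arXiv:2101.01711.
\bibitem{DW} J.~Ding and M.~Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. arXiv:2011.08768.
\bibitem{DX} J.~Ding and J.~Xia. Exponential decay of correlations in the two-dimensional random field Ising model. arXiv:1905.05651.
\bibitem{GGW} D.~Gamarnik, D.~A. Goldberg, and T.~Weber. Correlation decay in random decision networks. {\em Math. Oper. Res.}, 39, 2014.
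\bibitem{HHS} P.~L. Hammer, P.~Hansen, and B.~Simeone. Roof duality, complementation and persistency in quadratic 0-1 optimization. {\em Math. Programming}, 28:121--155, 1984.
\bibitem{Imbrie} J.~Z. Imbrie. The ground state of the three-dimensional random-field Ising model. {\em Comm. Math. Phys.}, 98, 1985.
\bibitem{Ishikawa} H.~Ishikawa. Exact optimization for Markov random fields with convex priors. {\em IEEE Trans. PAMI}, 25(10):1333--1336, 2003.
\bibitem{MQPBO} P.~Kohli, A.~Shekhovtsov, C.~Rother, V.~Kolmogorov, and P.~Torr. On partial optimality in multi-label MRFs. In {\em ICML}, 2008.
\bibitem{Kovtun} I.~Kovtun. Partial optimal labeling search for a NP-hard subclass of (max,+) problems. In {\em DAGM-Symposium}, pages 402--409, 2003.
\bibitem{LSV} H.~Lang, D.~Sontag, and A.~Vijayaraghavan. Block stability for MAP inference. arXiv:1810.05305.
\bibitem{LT} R.~J. Lipton and R.~E. Tarjan. A separator theorem for planar graphs. {\em SIAM J. Appl. Math.}, 36, 1979.
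\bibitem{LS} R.~Lyons and O.~Schramm. Indistinguishability of percolation clusters. {\em Ann. Probab.}, 27, 1999.
\bibitem{Sh14} A.~Shekhovtsov. Maximum persistency in energy minimization. arXiv:1404.3653.
\bibitem{SH} A.~Shekhovtsov and V.~Hlav\'a\v c. On partial optimality by auxiliary submodular problems. arXiv:1109.1149.
\bibitem{SSS} A.~Shekhovtsov, P.~Swoboda, and B.~Savchynskyy. Maximum persistency via iterative relaxed inference with graphical models. arXiv:1508.07902.
\bibitem{Swoboda} P.~Swoboda, A.~Shekhovtsov, J.~H. Kappes, C.~Schn\"orr, and B.~Savchynskyy. Partial optimality by pruning for MAP-inference with general graphical models. arXiv:1410.6641.
\end{thebibliography}

\end{document}
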